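\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\uK}{\underline{K}}
\newcommand{\ls}{\lambda^\star}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Tightness of Negative-Order Sibson Bounds for Discrete Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

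\begin{abstract}
Sibson's $\alpha$-Mutual Information with $\alpha<0$ gives lower bounds on probabilities. We study how far their single-letter form can be improved over a finite memoryless channel with an output that every input can produce. The test case is the exclusion of one out of $e^{nR}$ messages, or minimum likelihood decoding. We show that the bound has the right exponent at every $R>0$, which determines the unreliability function. Without feedback, and at all but finitely many rates, it is too small by a factor of order exactly $n^{1/(2|\alpha|)}$, where $\alpha\in[-\infty,0)$ is the best order. We construct a channel with an exceptional rate at which the gap is larger by a factor of order at least $n^{1/4}$. For every finite $\alpha<0$ we also construct a channel on which, at low rates, feedback reduces the gap to a constant.
\end{abstract}

\begin{IEEEkeywords}
Sibson's Mutual Information, Negative Orders, Hypothesis Exclusion, Unreliability Function, Bayesian Risk
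\end{IEEEkeywords}

\section{Introduction}
For positive orders, Sibson's $\alpha$-Mutual Information gives exact exponents in channel coding, both between the critical rate and capacity and above capacity \cite{gallager,ck}. Esposito, Vandenbroucque and Gastpar \cite{evg} extended it to $\alpha<0$ and derived lower bounds on probabilities and on the Bayesian Risk. These bounds remain informative for events that are rare even under independence. The simplest such event arises when a receiver has to name a message that was \textbf{not} sent, and errs by naming the true one.

For a fixed number of hypotheses the exponent of this exclusion problem is known \cite{mnw}, as is the regret exponent of every finite decision problem \cite{parklee}. At positive rates, Martinez, Font-Segura and Guill\'en i F\`abregas \cite{minL} call the exponent the unreliability function. They bound it from above through Gallager's $E_0(\rho)$ with $\rho<-1$.\footnote{Our comparison rests on the abstract of \cite{minL}. We claim no novelty for the upper bound on the exponent.}

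In this work we prove a matching lower bound on the exponent (Theorem~\ref{thm:exp}) and then go below the exponential scale. Without feedback, we strengthen the single-letter form of the bound of \cite{evg} (Theorem~\ref{thm:bound}). Our main result is that, at all but finitely many rates, the strengthened bound is tight up to a constant (Theorem~\ref{thm:main}). Neither the restriction on the rates nor the absence of feedback can be dropped (Theorems~\ref{thm:cusp} and~\ref{thm:fb}).

The proofs treat exclusion as a covering problem. The factor $\sqrt n$ behind our results is familiar from lossy compression \cite{zyw,yz,tan} and from refined error exponents of positive order \cite{aw}. Two features require further work here. The exponent need not be convex in $-1/\alpha$, even for a fixed input distribution. Moreover, a single codebook has to serve all output types while losing only a constant factor.

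\section{Background and definitions}
Logarithms are natural and $\|\cdot\|$ is the maximum norm. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the channel and on a fixed rate or order, but never on $n$. For a function $q$ of one letter, $q^n(\by)=\prod_i q(y_i)$.

\subsection{Sibson's $\alpha$-Mutual Information - Negative Orders}
Let $K(y|x)$ be a channel between finite alphabets $\X$ and $\Y$. Throughout, we assume that
\[
\Y_+=\{y: K(y|x)>0\text{ for all }x\}
\]
is non-empty, and we set $k=|\Y_+|$. (Otherwise the $|\X|$ constant words allow exclusion without error.) For $\alpha<0$ let
\[
\lambda=-\frac1\alpha,\qquad \beta=\frac{\alpha}{\alpha-1}=\frac1{1+\lambda},
\]
with $\lambda=0$ corresponding to $\alpha=-\infty$. For $y\in\Y_+$, $\lambda>0$ and an input distribution $P$, put
\begin{gather*}
d(x,y)=-\log K(y|x)\in[0,d_{\max}],\\
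a_{\lambda,P}(y)=\sum_xP(x)e^{d(x,y)/\lambda},\qquad q_{\lambda,P}=a_{\lambda,P}^{-\lambda}.
\end{gather*}
If $X\sim P$ has full support, then \cite[Thm.~1]{evg} reads
\[
I_\alpha(X,Y)=-\beta\log\sum_{y\in\Y_+}q_{\lambda,P}(y).
\]
The bound under study is \cite[Cor.~2]{evg}: for an event $\Ev$ with sections $\Ev_y=\{x:(x,y)\in\Ev\}$,
\begin{equation}
\Pm_{XY}(\Ev)\ge\min_y\Pm_X(\Ev_y)^{1/\beta}\,e^{-I_\alpha(X,Y)/\beta}.\label{eq:evg}
\end{equation}

\subsection{Rate-Distortion Theory}
Let $T$ be a distribution on $\Y_+$, $V$ a kernel from $\Y_+$ to $\X$, and $I(T,V)$ their Shannon Mutual Information. For $R>0$ and $\lambda\ge0$ define
\begin{align*}
G(T,R)&=\max\{\Ex_{T,V}[d]: I(T,V)\le R\},\\
h(\lambda,T)&=\max_V\{\Ex_{T,V}[d]-\lambda I(T,V)\}.
\end{align*}
We use three standard facts, applied to the distortion $\max_{x'}d(x',y)-d(x,y)$. See \cite[Sec.~9.4]{gallager} for the first two and \cite[Lemma~9.1]{ck} for the third.
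\begin{enumerate}
\item[F1)] $G(T,R)=\min_{\lambda\ge0}\{\lambda R+h(\lambda,T)\}$. We fix a minimiser $\lambda_T$; since $h\ge0$, it satisfies $\lambda_T\le d_{\max}/R$. If $\lambda_T>0$, every $V$ attaining $G(T,R)$ attains $h(\lambda_T,T)$ and has $I(T,V)=R$.
\item[F2)] For $\lambda>0$, $h(\lambda,T)=\max_P\lambda\sum_yT(y)\log a_{\lambda,P}(y)$. If $T$ has full support and $V$ attains $h(\lambda,T)$, then the $\X$-marginal $P$ attains this maximum and $V(x|y)=P(x)e^{d(x,y)/\lambda}/a_{\lambda,P}(y)$.
\item[F3)] Let $0<R'<R''$. For all large $n$ and every type $T$ there is a set of at most $e^{nR''}$ words which contains, for every $\by$ of type $T$, an $\bx$ with $\sum_id(x_i,y_i)\ge nG(T,R')$.
\end{enumerate}

\subsection{Other Tools}
\emph{Berry--Esseen:} if a sum of independent variables, each within $b$ of its mean, has variance $\sigma^2>0$, then its distribution function is within $b/\sigma$ of the Gaussian one with the same mean and variance.

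\emph{Hoffman's bound} \cite{hoffman}: given a polytope $\Pi$, a linear map $A$ and $a\in A\Pi$, there is $C$ such that $\dist(P,\Pi\cap A^{-1}a)\le C\|AP-a\|$ for all $P\in\Pi$.

\emph{O-minimality} \cite{wilkie}, \cite[Ch.~7]{vdd}: a function on an interval that is first-order definable from real constants, $+$, $\times$, $<$ and $\exp$ is twice continuously differentiable outside a finite set.

\section{Definition}
\begin{definition}
In an \emph{$(n,\delta)$-problem} a parameter $W\sim\Pm_W$ determines inputs $X_i=f_i(W)$, $1\le i\le n$, which are sent through the memoryless channel $K$ with outputs $Y^n$. An event $\Ev$ concerning $(W,Y^n)$ is given, with $\Pm_W(\Ev_\by)\ge\delta>0$ for every $\by$. In a problem \emph{with feedback}, $X_i=f_i(W,Y^{i-1})$.
\end{definition}

Exclusion is the case where $W$ is uniform on $M$ messages, $\Ev=\{\phi(Y^n)=W\}$ for a decoder $\phi$, and $\delta=1/M$. The best decoder names a least likely message.

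\begin{definition}
For $R>0$ and $M=\lceil e^{nR}\rceil$, let
\[
\varepsilon_n(R)=\min_{\bx_1,\dots,\bx_M}\frac1M\sum_\by\uK(\by),
\]
where $\uK(\by)=\min_mK^n(\by|\bx_m)$ and codewords may repeat. The same quantity with feedback is $\varepsilon^{\rm fb}_n(R)$.
\end{definition}

For $\lambda>0$ let $P_\lambda$ minimise $\sum_{y\in\Y_+}q_{\lambda,P}(y)$. As $t\mapsto t^{-\lambda}$ is strictly convex, $a_\lambda=a_{\lambda,P_\lambda}$ and $q_\lambda=q_{\lambda,P_\lambda}$ do not depend on the choice of minimiser. Put $q_0(y)=\min_xK(y|x)$.

\begin{definition}
For $\lambda\ge0$ and $R>0$, let
\begin{gather}
F(\lambda)=-\log\sum_{y\in\Y_+}q_\lambda(y),\qquad Q_\lambda=e^{F(\lambda)}q_\lambda,\notag\\
E(R)=\inf_{\lambda\ge0}\{(1+\lambda)R+F(\lambda)\},\label{eq:E}\\
R_c=\sup_{\lambda>0}\frac{F(0)-F(\lambda)}{\lambda}.\notag
\end{gather}
A rate $R>0$ is \emph{regular} if $R\ne R_c$ and $E$ is twice continuously differentiable near $R$.
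\end{definition}

\begin{remark}
The Sibson capacity $\mathsf C_\alpha=\sup_PI_\alpha(X,Y)$ equals $\beta F(\lambda)$, and $F(0)$ is the Maximal-Cost Leakage \cite{iwk}. Thus
\[
E(R)=\inf_{-\infty\le\alpha<0}\frac{\alpha-1}{\alpha}\,(R+\mathsf C_\alpha).
\]
For a channel with positive entries, $F(\lambda)=\max_PE_0(-1-\lambda,P)$ in Gallager's notation.
\end{remark}

\section{Properties}
Write $\Psi(T,R)=G(T,R)-H(T)$ and, for $\lambda>0$, $\xi_x(y)=d(x,y)/\lambda-\log a_\lambda(y)$. Then $K(y|x)=q_\lambda(y)e^{-\lambda\xi_x(y)}$ on $\Y_+$.

\begin{lemma}\label{lem:prop}
The following hold.
\begin{enumerate}
\item $F$ is continuous, $0\le F\le F(0)$, $R_c\le\log|\X|$, and $Q_\lambda\to Q_0$ as $\lambda\to0$.
\item For $\lambda>0$ and every $x$,
\begin{equation}
\sum_yQ_\lambda(y)e^{\xi_x(y)}\le1.\label{eq:kkt}
\end{equation}
\item The infimum in \eqref{eq:E} is attained, $E$ is concave, and $E(R)=R+F(0)$ iff $R\ge R_c$. If $E$ is differentiable at $R$, the only minimiser is $\ls=E'(R)-1$.
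\item All but finitely many rates are regular.
\item For every $T$ and $R>0$,
\begin{equation}
\Psi(T,R)\ge\lambda_TR+F(\lambda_T)+D(T\|Q_{\lambda_T}).\label{eq:key}
\end{equation}
In particular, $\Psi(T,R)\ge E(R)-R$.
\end{enumerate}
\end{lemma}
\begin{proof}
1): Continuity on $(0,\infty)$ follows from compactness of the simplex. The rest follows from $q_0(y)\le q_{\lambda,P}(y)\le\sum_xP(x)K(y|x)$, together with $q_{\lambda,P}\le|\X|^\lambda q_0$ for uniform $P$.

2): This says that the derivative of $\sum_yq_{\lambda,P}(y)$ at $P_\lambda$, towards the point mass at $x$, is non-negative.

3): Attainment follows from 1). An infimum of affine functions is concave, and each minimiser $\lambda$ gives a supporting line of slope $1+\lambda$. The claim on $R_c$ restates its definition.

4): The formulas for $F$ and $E$ are first-order definitions, so o-minimality applies.

5): We have $h(\lambda,T)\ge-\sum_yT(y)\log q_\lambda(y)$, by F2) if $\lambda>0$ and with equality if $\lambda=0$. The right side equals $H(T)+F(\lambda)+D(T\|Q_\lambda)$. Now use F1).
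\end{proof}

For a fixed rate we write $\Phi(\lambda)=\lambda R+F(\lambda)$ and $\Phi^\star=\min\Phi=E(R)-R$. The next lemma does not require the optimal input to be unique.

\begin{lemma}\label{lem:stab}
Let $R<R_c$ be regular, so that $\ls>0$. For all $\lambda\in[0,d_{\max}/R]$,
\[
\Phi(\lambda)\ge\Phi^\star+c(\lambda-\ls)^2,\quad\|Q_\lambda-Q_{\ls}\|\le C|\lambda-\ls|.
\]
\end{lemma}
\begin{proof}
There are $r,A>0$ such that, for $|t|\le r$,
\begin{align*}
(1+\lambda)(R+t)+F(\lambda)&\ge E(R+t)\\
&\ge E(R)+(1+\ls)t-At^2.
\end{align*}
Hence $\Phi(\lambda)\ge\Phi^\star+(\ls-\lambda)t-At^2$. After enlarging $A$ we may take $t=(\ls-\lambda)/(2A)$, which gives the first claim.

For the second it suffices to consider $\lambda$ near $\ls$, where $Z(\lambda,P)=\sum_yq_{\lambda,P}(y)$ is smooth. Let $P'$ be a point of $\{P:a_{\ls,P}=a_{\ls}\}$ closest to $P_\lambda$, and let $\Delta=\|P_\lambda-P'\|$. The map $a\mapsto\sum_ya(y)^{-\ls}$ is strongly convex on the polytope of vectors $a_{\ls,P}$ and is minimised there at $a_{\ls}$. With Hoffman's bound this gives
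\[
c\Delta^2\le Z(\ls,P_\lambda)-Z(\ls,P').
\]
The same difference with $\lambda$ in place of $\ls$ is non-positive. The two differences are within $C|\lambda-\ls|\Delta$ of each other, since the mixed derivatives of $Z$ are bounded. Thus $\Delta\le C|\lambda-\ls|$. Therefore $q_\lambda=q_{\lambda,P_\lambda}$ is within $C|\lambda-\ls|$ of $q_{\ls}=q_{\ls,P'}$, and it remains to normalise.
\end{proof}

The function $F$ is typically not convex. As a result, a whole interval of orders is never optimal.

\begin{proposition}\label{prop:corner}
Let $K$ have positive entries, and let $K(y|\cdot)$ have a unique minimiser $x(y)$ for each $y$. Suppose that the law $\pi$ of $x(Y)$, $Y\sim Q_0$, is not uniform on its support. Then there is $\lambda_c>0$ such that no $\lambda\in(0,\lambda_c)$ attains \eqref{eq:E} at any rate, and $E$ is not differentiable at $R_c$.
\end{proposition}
\begin{proof}
With $\eta=e^{-c/\lambda}$ we have
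\[
P(x(y))\le q_0(y)^{1/\lambda}a_{\lambda,P}(y)\le P(x(y))+\eta.
\]
H\"older's inequality gives $\min_P\sum_x\pi(x)P(x)^{-\lambda}=(\sum_x\pi(x)^{1/(1+\lambda)})^{1+\lambda}$. Since $(P+\eta)/(1+|\X|\eta)$ is a distribution, as $\lambda\to0$,
\begin{align*}
r(\lambda):=\frac{F(0)-F(\lambda)}\lambda&=\frac{1+\lambda}\lambda\log\sum_x\pi(x)^{\frac1{1+\lambda}}+O(\eta)\\
&=H(\pi)+\frac\lambda2\Var_\pi(\log\pi)+O(\lambda^2).
\end{align*}
The variance is positive and $r(\infty)=0$. So $r$ attains its supremum $R_c$, and has a least maximiser $\lambda_c>0$. Now $\Phi(\lambda)-F(0)=\lambda(R-r(\lambda))$. For $0<\lambda<\lambda_c$ this exceeds $\lambda(R-R_c)$, which is at least $\min\{0,\lambda_c(R-R_c)\}$. Hence $0$ or $\lambda_c$ does strictly better than $\lambda$. At $R_c$ both are minimisers.
\end{proof}

For instance, the proposition covers every binary channel with positive crossover probabilities $p\ne p'$ and $p+p'<1$.

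\section{Bound}
Consider an $(n,\delta)$-problem and $\lambda>0$. Let $\mu=\Pm_W\times Q_\lambda^n$ and $S=\sum_i\xi_{X_i}(Y_i)$. For every $\mathcal A\subseteq\Y_+^n$, with or without feedback,
\begin{equation}
\Pb(\Ev,Y^n\in\mathcal A)=e^{-nF(\lambda)}\,\Ex_\mu\big[e^{-\lambda S};\Ev,Y^n\in\mathcal A\big].\label{eq:com}
\end{equation}
We first record the single-letter form of \eqref{eq:evg}.

\begin{proposition}\label{prop:base}
In every $(n,\delta)$-problem, even with feedback, and for every $\lambda\ge0$,
\begin{equation}
\Pb(\Ev)\ge\delta^{1+\lambda}e^{-nF(\lambda)}=\delta^{1/\beta}e^{-n\mathsf C_\alpha/\beta}.\label{eq:base}
\end{equation}
\end{proposition}
\begin{proof}
For $\lambda=0$ use $K(y|x)\ge q_0(y)$. For $\lambda>0$, summing out $y_n,\dots,y_1$ with \eqref{eq:kkt} gives $\Ex_\mu[e^S]\le1$. By H\"older's inequality,
\[
\delta\le\mu(\Ev)\le\Ex_\mu[e^{-\lambda S};\Ev]^{\frac1{1+\lambda}}\,\Ex_\mu[e^S]^{\frac\lambda{1+\lambda}},
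\]
and \eqref{eq:com} concludes.
\end{proof}

\begin{remark}
The inequality $\Ex_\mu[e^S]\le1$ implies $I_\alpha(W,Y^n)\le n\mathsf C_\alpha$, and \eqref{eq:base} is \eqref{eq:evg} combined with this estimate. If $K$ has positive entries and $W=X^n\sim P_\lambda^n$, the two bounds coincide. Our statements on tightness refer to \eqref{eq:base}.
\end{remark}

\begin{theorem}\label{thm:bound}
For every $\lambda>0$ there is $c=c(K,\lambda)>0$ such that every $(n,\delta)$-problem without feedback and with $\delta\le1/e$ satisfies
\begin{equation}
\Pb(\Ev)\ge c\,\Big(\log\frac1\delta\Big)^{\lambda/2}\,\delta^{1+\lambda}e^{-nF(\lambda)}.\label{eq:new}
\end{equation}
The same bound holds for $\Pb(\Ev,Y^n\in\mathcal A)$ whenever $\mathcal A\subseteq\Y_+^n$ and $Q_\lambda^n(\mathcal A)\ge3/4$.
\end{theorem}
\begin{proof}
We claim that there is $A\ge1$ such that, for every input word and every $u>0$,
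\begin{equation}
Q_\lambda^n(S\ge u)\le Ae^{-u}/\sqrt u.\label{eq:tail}
\end{equation}
The argument adapts \cite[Lemma~47]{ppv}. If $\xi_x$ is constant, then it is non-positive by \eqref{eq:kkt}. Deleting the positions that carry such letters cannot decrease $S$. Let $m$ positions remain. The probability vanishes unless $m\max|\xi|\ge u$, so assume this.

Tilt the law of each remaining $Y_i$ by $e^{\xi_{x_i}}$. By \eqref{eq:kkt} the normalising constants are at most one, so the probability is at most the tilted expectation of $e^{-S}\mathbf 1\{S\ge u\}$. The tilted variance of $S$ is at least $cm$. By Berry--Esseen, each interval $[u+j,u+j+1)$ has tilted probability at most $C/\sqrt m$. Summing over $j\ge0$ proves \eqref{eq:tail}. Note that $A$ depends only on an upper bound on $|\xi|$ and a lower bound on the non-zero tilted variances.

Let $\Lambda=\log(1/\delta)\ge1$ and $u=\Lambda-\frac12\log\Lambda+\log(4A)$. Then $u\ge\Lambda/2$, so \eqref{eq:tail} gives $\mu(S\ge u)\le\delta/2$. Moreover $\mu(\Ev,Y^n\in\mathcal A)\ge3\delta/4$. Therefore \eqref{eq:com} is at least
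\[
e^{-nF(\lambda)}e^{-\lambda u}\,\frac\delta4=\frac{\Lambda^{\lambda/2}\delta^{1+\lambda}e^{-nF(\lambda)}}{4(4A)^\lambda}.\qedhere
\]
\end{proof}

\section{Tightness}
\subsection{The Exponent}
Given $0<R'<R$, apply F3) with $R''=(R+R')/2$ to every type on $\Y_+$. Let $\mathcal B(R')$ consist of all the resulting words and of the $|\X|$ constant words. It has $o(M)$ elements. Any code containing it satisfies
\begin{equation}
\uK(\by)\le e^{-nG(T,R')}\quad\text{for $\by\in\Y_+^n$ of type $T$},\label{eq:cover}
\end{equation}
and the constant words ensure that $\uK(\by)=0$ for $\by\notin\Y_+^n$. Codes with fewer than $M$ words are padded arbitrarily, which cannot increase $\uK$.

\begin{theorem}\label{thm:exp}
For every $R>0$,
\[
\lim_{n\to\infty}-\tfrac1n\log\varepsilon_n(R)=\lim_{n\to\infty}-\tfrac1n\log\varepsilon_n^{\rm fb}(R)=E(R).
\]
\end{theorem}
\begin{proof}
Proposition~\ref{prop:base} gives $\varepsilon_n(R)\ge\varepsilon^{\rm fb}_n(R)\ge ce^{-nE(R)}$. There are at most $(n+1)^k$ types, and type $T$ has at most $e^{nH(T)}$ sequences. So \eqref{eq:cover} and \eqref{eq:key} give
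\[
M\varepsilon_n(R)\le\sum_Te^{-n\Psi(T,R')}\le(n+1)^ke^{-n(E(R')-R')}.
\]
Let $n\to\infty$, then $R'\uparrow R$, and use the continuity of $E$.
\end{proof}

\subsection{The Exact Order}
\begin{theorem}\label{thm:main}
Let $R$ be regular, as are all but finitely many rates, and let $\ls=E'(R)-1$. Then
\[
\varepsilon_n(R)=\Theta\big(n^{\ls/2}e^{-nE(R)}\big).
\]
If $R>R_c$, then $\ls=0$ and $\varepsilon_n(R)e^{nE(R)}\to1$.
\end{theorem}
\begin{proof}
The lower bounds are Theorem~\ref{thm:bound} for $R<R_c$ and Proposition~\ref{prop:base} for $R>R_c$, with $\delta=1/M$ and $\lambda=\ls$. It remains to construct codes for large $n$.

\emph{Rates above $R_c$.} Take $R_c<R_1<R'<R$ and use $\mathcal B(R')$. By \eqref{eq:key}, $\Psi(Q_0,R_1)\ge F(0)=h(0,Q_0)-H(Q_0)$, so $G(Q_0,R_1)=h(0,Q_0)$. Thus some kernel $V$ with $I(Q_0,V)\le R_1$ is supported, for each $y$, on the maximisers of $d(\cdot,y)$.

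For $T$ in a neighbourhood of $Q_0$ we still have $I(T,V)\le R'$, and \eqref{eq:cover} becomes $\uK(\by)\le q_0^n(\by)$. These types contribute at most $e^{-nF(0)}$ to $\sum_\by\uK(\by)$. For the others, \eqref{eq:key} at rate $R'$ gives
\[
\Psi(T,R')-F(0)\ge\lambda_T(R'-R_c)+D(T\|Q_{\lambda_T}).
\]
This is bounded away from zero, because $Q_\lambda\to Q_0$ as $\lambda\to0$. Their contribution is therefore $o(e^{-nF(0)})$.

\emph{Rates below $R_c$.} We build a random code with
\begin{equation}
\sum_\by\Ex[\uK(\by)]\le Cn^{\ls/2}e^{-n\Phi^\star}.\label{eq:goal}
\end{equation}
Choosing a realisation no worse than the average and dividing by $M$ then proves the theorem.

\emph{Step 1: the code.} Call a type $T$ \emph{near} if $\Psi(T,R)\le\Phi^\star+\eta$. By \eqref{eq:key} and Lemma~\ref{lem:stab} we can fix $\eta>0$ so that near types satisfy $\lambda_T\ge\ls/2$ and $T\ge Q_{\ls}/2$. By F1),
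\[
G(T,R')\ge G(T,R)-(R-R')d_{\max}/R'.
\]
Fix $R'<R$ so that the subtracted term is at most $\eta/2$, and put $\mathcal B(R')$ in the code. The types that are not near then contribute at most $(n+1)^ke^{-n(\Phi^\star+\eta/2)}$.

Divide the near types into \emph{cells} according to the value of
\[
z=\lfloor\sqrt n\,(T-Q_{\ls})\rfloor\in\mathbb Z^k,
\]
with the floor taken coordinatewise. In each non-empty cell choose a type $T_z$. Let $\lambda_z=\lambda_{T_z}$, let $V_z$ attain $G(T_z,R)$, and let $P_z$ be the corresponding $\X$-marginal. Add to the code
\[
N_z=\lceil\kappa M(1+\|z\|)^{-k-1}\rceil
\]
independent words of law $P_z^n$, where $\kappa$ is fixed by $\kappa\sum_{z\in\mathbb Z^k}(1+\|z\|)^{-k-1}=1/2$. There are polynomially many non-empty cells, so the code has at most $M$ words for large $n$.

In Steps 2 and 3, $\by$ has a type $T$ in cell $z$, so $\|T-T_z\|\le1/\sqrt n$. All constants are uniform in $z$ and $\by$, because $\ls/2\le\lambda_z\le d_{\max}/R$ and $T_z\ge Q_{\ls}/2$.

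\emph{Step 2: one output sequence.} Let $\zeta(x,y)=d(x,y)/\lambda_z-\log a_{\lambda_z,P_z}(y)$ and $U(\bx)=\sum_i\zeta(x_i,y_i)$. Then $|\zeta|\le C$, $V_z=P_ze^\zeta$ by F2), and
\[
K^n(\by|\bx)=q^n_{\lambda_z,P_z}(\by)\,e^{-\lambda_zU(\bx)}.
\]
Under $V_z^n(\cdot|\by)$ the mean of $U$ is
\[
n\sum_yT(y)D(V_z(\cdot|y)\|P_z)=nR+O(\sqrt n),
\]
since $I(T_z,V_z)=R$ by F1). As $\zeta$ is bounded,
\[
D(V_z(\cdot|y)\|P_z)\le\Var_{P_z}\!\big(e^{\zeta(\cdot,y)}\big)\le C\Var_{V_z(\cdot|y)}\!\big(\zeta(\cdot,y)\big).
\]
So the variance of $U$ lies between $cn$ and $Cn$. By Berry--Esseen there is a constant $\Delta$ such that, for large $n$ and $|t-nR|\le2\sqrt n$, the event $U\in[t,t+\Delta]$ has probability at least $1/\sqrt n$. Changing measure, as in the ball estimates of \cite{yz},
\[
P_z^n(U\ge t)\ge e^{-t-\Delta}/\sqrt n.
\]

Let $u=\log(N_z/\sqrt n)$, which equals $nR+O(\log n)$ since $\|z\|\le\sqrt n+1$. Let $U_{\max}$ be the largest value of $U$ among the $N_z$ words. For $0\le j\le J=\lfloor\sqrt n\rfloor$ we obtain $\Pb(U_{\max}<u-j)\le\exp(-ce^j)$. Since $|U|\le Cn$,
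\[
\Ex\big[e^{\lambda_z(u-U_{\max})}\big]\le1+\sum_{j=0}^{J-1}e^{\lambda_z(j+1)-ce^j}+e^{Cn-ce^J},
\]
which is bounded. Hence
\begin{equation}
\Ex[\uK(\by)]\le C\,q^n_{\lambda_z,P_z}(\by)\,(\sqrt n/N_z)^{\lambda_z}.\label{eq:oney}
\end{equation}

\emph{Step 3: replacing $P_z$.} Let $b=\log(a_{\lambda_z}/a_{\lambda_z,P_z})$, a uniformly bounded function on $\Y_+$. By F2), $P_z$ maximises $\sum_yT_z(y)\log a_{\lambda_z,P}(y)$. Differentiating towards $P_{\lambda_z}$ gives $\sum_yT_z(y)e^{b(y)}\le1$. On a bounded range $e^b\ge1+b+cb^2$, so $\sum_yT_z(y)b(y)\le-c\|b\|^2$. Consequently
\[
\sum_yT(y)b(y)\le-c\|b\|^2+k\|b\|/\sqrt n\le C/n.
\]
As $q_{\lambda_z,P_z}=q_{\lambda_z}e^{\lambda_zb}$, this yields
\begin{equation}
q^n_{\lambda_z,P_z}(\by)\le Ce^{-nF(\lambda_z)}Q^n_{\lambda_z}(\by).\label{eq:swap}
\end{equation}

\emph{Step 4: summation.} By \eqref{eq:oney} and \eqref{eq:swap}, cell $z$ contributes at most
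\[
C(1+\|z\|)^C\,n^{\lambda_z/2}e^{-n\Phi(\lambda_z)}\,Q^n_{\lambda_z}(\text{type in cell }z).
\]
Put $s=\sqrt n|\lambda_z-\ls|$ and $t=\sqrt n\|T_z-Q_{\lambda_z}\|$. Then $n^{\lambda_z/2}\le n^{\ls/2}e^s$. Lemma~\ref{lem:stab} gives $n\Phi(\lambda_z)\ge n\Phi^\star+cs^2$ and $\|z\|\le1+t+Cs$. Hoeffding's inequality bounds the probability of the cell by $2k\exp(-2(t-1)_+^2)$. The contribution is thus at most
\[
Cn^{\ls/2}e^{-n\Phi^\star}(1+\|z\|)^Ce^{-c\|z\|^2}.
\]
Summing over $z\in\mathbb Z^k$ gives \eqref{eq:goal}.
\end{proof}

\begin{example}\label{ex:bsc}
Consider the binary symmetric channel with crossover probability $p\in(0,1/2)$. The uniform input is optimal, $F$ is convex and $R_c=\log2$. For $R<\log2$ let $v>1/2$ solve $\log2-h_2(v)=R$, where $h_2$ is the binary entropy. Then $E(R)=D(\mathrm{Ber}(v)\|\mathrm{Ber}(p))$ and
\[
\ls=\frac{\log((1-p)/p)}{\log(v/(1-v))}.
\]
All these rates are regular, and $\ls$ takes every positive value.
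\end{example}

\subsection{An Exceptional Rate}
Since $F$ need not be convex, the minimum in \eqref{eq:E} can be flat to fourth order. Many orders then contribute at once.

\begin{theorem}\label{thm:cusp}
For every $R\in(0,\log2)$ there is a channel with two inputs, four outputs and positive entries for which $E$ is differentiable at $R$, $\ls=E'(R)-1>0$, and
\[
\varepsilon_n(R)=\Omega\big(n^{\ls/2+1/4}e^{-nE(R)}\big).
\]
\end{theorem}
\begin{proof}
For $x,y\in\{\pm1\}$ and $j\in\{1,2\}$ let $K(j,y|x)=\frac12w_je^{b_jxy}$. Here $b_1=1$, $b_2=b>1$, and the positive weights satisfy $\sum_jw_j\cosh b_j=1$. By symmetry and convexity the uniform input is optimal, so $q_\lambda(j,y)=\frac12w_j\cosh(b_j/\lambda)^{-\lambda}$.

The function $g(t)=tR+t\log\cosh(1/t)$ has $g''>0$, $g(0+)=1$, $g'(0+)=R-\log2<0$ and $g(\infty)=\infty$. Let $t_0$ be its minimiser and
\[
f_j(\lambda)=\exp\big(-b_j[g(\lambda/b_j)-g(t_0)]\big).
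\]
Then $e^{-\Phi}$ is proportional to $f=f_1+\theta f_2$, and the choice of weights can realise any $\theta>0$. Each $f_j$ has a single critical point, $b_jt_0$, where $f_j=1$ and $f_j''<0$.

On $(t_0,bt_0)$ the ratio $r=-f_1'/f_2'$ is positive and analytic, with limits $0$ and $\infty$. Its derivative has the sign of $N=f_1'f_2''-f_1''f_2'$, which is positive at both endpoints. For $b$ close to $1$ both $f_j''$ are negative on $[t_0,bt_0]$, so $N>0$ there.

As $b\to\infty$, $f_2\to0$ pointwise. For large $b$, therefore, $f_1+f_2$ is below $1$ at an interior point and above $1$ at both endpoints. Its derivative $f_2'(1-r)$ is then negative at some point and positive at a later one, so $N<0$ somewhere.

By continuity we can fix $b$ so that the minimum of $N$ on $[t_0,bt_0]$ is zero. It is attained at an interior point $\ls$. Then $r$ is strictly increasing and $r'(\ls)=r''(\ls)=0$. Take $\theta=r(\ls)$. On the interval $f'=f_2'(\theta-r)$, while $f$ increases to its left and decreases to its right. So $\ls$ is the unique minimiser of $\Phi$, which gives $E'(R)=1+\ls$. Moreover, near $\ls$,
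\begin{equation}
\Phi(\lambda)\le\Phi^\star+C(\lambda-\ls)^4.\label{eq:flat}
\end{equation}

Let $p(\lambda)=Q_\lambda(j=2)=\theta f_2/f$. Since $f'(\ls)=0$, we have $p'(\ls)>0$. For integers $0\le i\le n^{1/4}$ put
\[
\lambda_i=\ls+\frac{5i}{p'(\ls)\sqrt n}.
\]
Let $\mathcal A_i$ be the set of outputs in which the number of positions with $j=2$ is within $\sqrt n$ of $np(\lambda_i)$. These sets are disjoint for large $n$, and $Q^n_{\lambda_i}(\mathcal A_i)\ge3/4$ by Chebyshev's inequality.

The functions $\xi_x$ are non-constant and continuous in $\lambda$, so the constant in Theorem~\ref{thm:bound} is uniform near $\ls$. By that theorem and \eqref{eq:flat}, every code satisfies
\[
\Pb(\Ev,Y^n\in\mathcal A_i)\ge c\,n^{\ls/2}e^{-nE(R)}
\]
for each $i$. Summing over $i$ completes the proof.
\end{proof}

\section{Feedback}
Feedback does not change the exponent, but it can remove the whole polynomial factor. In the following scheme a message switches to an input of zero variance once it has reached its target. This is an extreme form of the timid/bold idea of \cite{wsa}.

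\begin{theorem}\label{thm:fb}
For every $\alpha\in(-\infty,0)$, with $\lambda=-1/\alpha$, there are a channel with three inputs and three outputs and a number $R_0>0$ such that, for $0<R<R_0$, we have $E(R)=(1+\lambda)R+F(\lambda)$ and
\[
\varepsilon_n^{\rm fb}(R)=\Theta\big(e^{-nE(R)}\big),\quad\varepsilon_n(R)=\Theta\big(n^{\lambda/2}e^{-nE(R)}\big).
\]
\end{theorem}
\begin{proof}
Fix $p\in(0,1/2)$ and set
\[
q=\Big(\frac{p^\alpha+(1-p)^\alpha}2\Big)^{1/\alpha}<\frac12,\qquad v=\frac{p^\alpha}{2q^\alpha}\in\Big(\frac12,1\Big),
\]
and $R_0=\log2-h_2(v)$. On inputs $0,1$ the channel is binary symmetric with crossover probability $p$. A third input $*$ produces $0$ and $1$ with probability $q$ each, and a third output otherwise. Then $\Y_+=\{0,1\}$, and $a_{\lambda,P}(0)+a_{\lambda,P}(1)=2q^\alpha$ for every $P$. By convexity, $q_\lambda\equiv q$ and $e^{-F(\lambda)}=2q$.

Consider a random strategy with threshold $u\in(0,nR]$. It holds independent fair bits $B_1,\dots,B_n$ and computes $S_t=\sum_{i\le t}\xi_{B_i}(y_i)$ from the feedback. It sends its bits up to the first time $\tau$ at which $S_\tau\ge u$, and sends $*$ afterwards. Its behaviour after the third output is arbitrary.

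Fix $\by\in\{0,1\}^n$. If $\tau\le n$, the likelihood of $\by$ under this strategy is $q^ne^{-\lambda S_\tau}\le q^ne^{-\lambda u}$. Now $e^{\xi_{B_i}(y_i)}$ equals $2v$ if $B_i\ne y_i$ and $2(1-v)$ otherwise. Tilting the bits by these factors gives a law $\tilde\Pb$ under which the increments have mean $R_0>R$. They are at most $\log2$, so for large $n$
\[
\Pb(\tau\le n)=\tilde\Ex[e^{-S_\tau};\tau\le n]\ge\tfrac12e^{-u}\,\tilde\Pb(S_n\ge nR)\ge\tfrac14e^{-u}.
\]

For $1\le j\le\lceil2\log n\rceil$, give a group of $\lfloor2^{-j-1}M\rfloor$ messages independent strategies with threshold $nR-2j$. The other messages always send $0$, so the least likelihood $\uK$ vanishes outside $\{0,1\}^n$. The probability that no member of group $j$ reaches its threshold is at most $\exp(-3^j/16)$. Splitting according to the first successful group,
\[
\Ex[\uK(\by)]\le q^ne^{-\lambda nR}\Big(e^{2\lambda}+\sum_{j\ge1}e^{2\lambda(j+1)-3^j/16}\Big)+e^{-n^2/16}.
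\]
Summing over $\by$ gives $\varepsilon^{\rm fb}_n(R)\le Ce^{-n[(1+\lambda)R+F(\lambda)]}$, which matches Proposition~\ref{prop:base}. By Theorem~\ref{thm:exp}, $E(R)=(1+\lambda)R+F(\lambda)$ on $(0,R_0)$. The slope exceeds one, so these rates are below $R_c$ and regular, and Theorem~\ref{thm:main} applies.
\end{proof}

Table~\ref{tab} collects the results.

\begin{table}[t]
\caption{Behaviour of $\varepsilon_n(R)e^{nE(R)}$, with $\alpha=-1/\ls$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||l|l|}
\hline
Setting & Gap & Reference\\
\hline
Any $R>0$ & $e^{o(n)}$ & Thm.~\ref{thm:exp}\\
$R>R_c$ & $1+o(1)$ & Thm.~\ref{thm:main}\\
Regular $R<R_c$ & $\Theta(n^{1/(2|\alpha|)})$ & Thm.~\ref{thm:main}\\
Exceptional example & $\Omega(n^{1/(2|\alpha|)+1/4})$ & Thm.~\ref{thm:cusp}\\
Feedback example ($\varepsilon_n^{\rm fb}$) & $\Theta(1)$ & Thm.~\ref{thm:fb}\\
\hline
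\end{tabular}
\end{table}

\section{Bayesian Risk}
Let $\ell\ge0$ be a loss function and $L_W(\rho)=\sup_{\hat w}\Pm_W(\ell(W,\hat w)\le\rho)$ the small-ball probability. We obtain the following refinement of the single-letter form of \cite[Cor.~5]{evg}.

\begin{corollary}
Let $W$ be observed through $n$ uses of $K$ without feedback. Let $\alpha\in(-\infty,0)$ and $\rho>0$, and suppose that $\delta=1-L_W(\rho)\in(0,1/e]$. Then every $\hat W=\phi(Y^n)$ satisfies
\[
\Ex[\ell(W,\hat W)]\ge c(K,\alpha)\,\rho\,\Big(\log\frac1\delta\Big)^{\frac1{2|\alpha|}}\delta^{1/\beta}e^{-n\mathsf C_\alpha/\beta}.
\]
For each such $\alpha$, the statement becomes false if the power $1/(2|\alpha|)$ is increased. If feedback is allowed, it is false for every positive power.
\end{corollary}
\begin{proof}
Apply Markov's inequality and Theorem~\ref{thm:bound} to $\Ev=\{\ell(W,\hat W)>\rho\}$. For the last two claims take $W$ uniform on $M$ messages, $\ell(w,\hat w)=\mathbf 1\{w=\hat w\}$ and $\rho=1/2$, so that $\delta=1/M$. Then use Theorem~\ref{thm:main} with Example~\ref{ex:bsc}, and Theorem~\ref{thm:fb}, respectively.
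\end{proof}

\section{Conclusion}
For finite channels with an output common to all inputs, Sibson capacities of negative order give the exact exponent of message exclusion at every positive rate. Without feedback, and outside finitely many rates, the optimised single-letter bound of \cite{evg} can be improved by a factor of order $n^{1/(2|\alpha|)}$ and by no more. Our two constructions show that both restrictions are needed. We have not determined the exact order at exceptional rates, nor the order with feedback on a general channel.

\end{document}
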